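# Provable Learning from Incomplete Data in Structured Probability Spaces: A Smoothed Analysis of Two Classes of PSDDs

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic sentential decision diagrams (PSDDs) are usually learned from incomplete data by EM, which only seeks a stationary point of the likelihood. We give algorithms that recover the true distribution for two classes of PSDDs, when values are missing completely at random and the true parameters are independently perturbed.

For *decision* PSDDs, where a bounded number of literals reveals each choice, parameter learning takes polynomial time for every given structure and every constant rate of independent erasures. This assumes that the parameters and their variances are bounded away from zero. Under the same assumptions, we learn *ordered* PSDDs and their mixtures without knowing their structure, given the variable order.

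For *exclusive* PSDDs, where nodes with the same variables have disjoint supports, parameter learning takes quasi-polynomial time when the depth is polylogarithmic. Here, inverse-polynomial perturbations suffice, and each example may show only logarithmically many random variables.

Finally, we show that both classes need exponentially many examples without perturbation, and that exclusive PSDDs can need superpolynomially many even with it.

## 1 Introduction

A tractable circuit can describe a space of combinatorial objects, such as rankings or routes, together with a distribution over that space. The PSDD is a representation of this kind, and its maximum-likelihood parameters have a closed form when data is complete [Kisa *et al.*, 2014]. Real datasets, however, often show only part of each object. Choi *et al.* [2015] therefore developed an EM algorithm for PSDDs, aiming at a learner that works across structured spaces. Each of its iterations is efficient, but nothing ensures that its output is close to the distribution that produced the data.

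This leaves a basic question open: can a general-purpose algorithm efficiently recover a structured distribution from incomplete examples? For a Bayesian network with small families, and values missing completely at random, one can simply count the examples in which a family is observed [Van den Broeck *et al.*, 2015]. The context of a PSDD parameter, in contrast, is a formula that may depend on every variable. When a constant fraction of values is missing, there may be no example in the dataset that settles this formula.

In this paper, we answer the question for two broad classes of circuits, using smoothed analysis [Spielman and Teng, 2004]. An adversary chooses the circuit, including all of its logical constraints, and the parameters are then perturbed independently. The constraints are never perturbed. We prove the following for circuits of size $s$.

- **Decision circuits** can be learned from marginals over $O(\log s)$ variables, when the parameters and their variances are bounded below by constants. This takes polynomial time even if each value is erased with probability 0.99 (Theorem 1). There is no restriction on depth, width or the sharing of nodes.
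- **Ordered circuits** and their mixtures can be learned in polynomial time under the same assumptions, knowing the variable order but not the circuit (Theorem 2).
- **Exclusive circuits** of polylogarithmic depth can be learned in quasi-polynomial time, under perturbations of size $1/\mathrm{poly}(s)$ (Theorem 3). A choice in such a circuit need not be revealed by any small set of variables.
- Neither class can be learned from polynomially many examples without perturbation (Proposition 1). Even with perturbation, the polynomial bound of Theorem 1 cannot extend to exclusive PSDDs, and hence not to all PSDDs (Theorem 4).

We first define these circuits and the learning problem. We then present the three algorithms, followed by the lower bound for perturbed models. We close with related work and the cases that remain open.

## 2 Representing Structured Distributions

A *circuit* over Boolean variables $X_1,\dots,X_n$ is a rooted DAG. Each node has a nonempty set of variables, called its *scope*, and the scope of the root contains all variables. A terminal node is a literal. Every other node $g$ has one or more *choices*, each being a list of children whose scopes partition the scope of $g$. A node with several choices is *branching*. The size $s$ counts nodes, choices and edges.

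Each nonterminal node $g$ has a distribution $\theta_g$ over its choices. A *run* from $g$ takes choice $e$ with probability $\theta_e$, and continues independently from each child in $e$. Its output is the set of literals reached. A run visits each node at most once. The possible outputs form the *support* of $g$, and their distribution is $Pr_g$. We write $Pr$ or $Pr_\theta$ for the distribution of the root.

We require that different choices of a node have no output in common. A PSDD is such a circuit: its choices are its elements with satisfiable subs, and a terminal $\top$ is a choice between two literals.

The *flow* $F_g$ is the probability that a run from the root visits $g$. For a choice $e$ of $g$, we put $F_e=F_g\theta_e$. Since an output determines its run,

$$\mathrm{KL}(Pr_\theta\,\|\,Pr_{\hat\theta})=\sum_g F_g\,\mathrm{KL}(\theta_g\,\|\,\hat\theta_g).\tag{1}$$

We write TV for total variation distance, and call a conjunction of literals a *term*.

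**Decision circuits.** In a decision circuit, each choice $e$ of a branching node has a *label* $t_e$. This is a term of at most $k$ literals that holds in every run taking $e$. The labels at a node are pairwise inconsistent. For $k=1$, this class contains the smooth Decision-DNNFs produced by top-down compilation [Huang and Darwiche, 2007]. No vtree is needed.

An *ordered* circuit is a special case with $n$ layers. A node in layer $j$ has at most one choice for each value of $X_j$. That choice sets $X_j$ and, if $j<n$, leads to a node in layer $j+1$. These are the PSDDs with a right-linear vtree and literals as primes.

**Exclusive circuits.** Recall that a vtree is a full binary tree whose leaves are the variables. In an exclusive circuit, every node belongs to a vtree node. The nodes at a leaf are literals. A choice at an internal vtree node is a pair $(a,b)$ of nodes at its left and right children. Distinct nodes at the same vtree node must have disjoint supports. The *depth* of the circuit is the depth of its vtree.

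To illustrate, consider rankings with a fixed number of tiers of given sizes, where variable $A_{ij}$ places item $i$ in tier $j$ [Choi *et al.*, 2015]. If we read the items in order and remember how full each tier is, we obtain an ordered circuit of polynomial size. If we split the items recursively and keep one node per vector of tier counts, we obtain an exclusive circuit of polynomial size and logarithmic depth.

For another example, take one variable per pair of items, stating which is preferred. Build a total ranking by repeatedly selecting one of the first $b$ remaining items of a reference list. For fixed $b$, this is a decision circuit of polynomial size with $k=b-1$. An incomplete example is now a set of pairwise preferences.

## 3 Hiding Values and Perturbing Parameters

An example is obtained by drawing $x$ from $Pr$ and revealing its values on a random set $O$ of variables, independent of $x$. That is, values are *missing completely at random* [Rubin, 1976]. Examples are independent and identically distributed. Let

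$$\pi(m)=\min_{|S|\le m}\ \mathbb P(S\subseteq O).$$

We speak of *independent erasures* when each variable is observed independently with probability $p>0$. In this case, $\pi(m)\ge p^m$.

The probability of a term can be estimated from the examples that show all of its variables. By the Chernoff and Hoeffding bounds,

$$O\big(\pi(m)^{-1}\eta^{-2}\log(2M/\delta)\big)\tag{2}$$

examples suffice to estimate $M$ fixed terms of at most $m$ literals within $\eta$, with probability $1-\delta$.

When the circuit is given, we seek parameters $\hat\theta$ with $\mathrm{KL}(Pr_\theta\|Pr_{\hat\theta})\le\varepsilon$. This also solves the population version of the problem addressed by EM. The true parameters maximize the expected log likelihood of an incomplete example. The gap for $\hat\theta$ is the average KL divergence between the marginals on $O$, which is at most $\varepsilon$.

In the worst case, this goal is out of reach.

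**Proposition 1.** *There are ordered circuits, and exclusive circuits of logarithmic depth, of size $O(n)$ with the following property. Under independent erasures, a learner that achieves TV error below $1/4$ with probability $2/3$ for all parameters needs at least $p^{-n}/3$ examples.*

*Proof.* Consider $Pr_\pm(x)=2^{-n}\big(1\pm\frac12(-1)^{x_1+\dots+x_n}\big)$. Both distributions are represented by the ordered circuit that tracks parity. Both are also represented on a balanced vtree, with an even and an odd node at each non-root vtree node.

Their TV distance is $1/2$, so the learner can distinguish them. Yet they agree on every proper subset of the variables. The laws of $N$ examples are therefore within TV distance $Np^n$, which must be at least $1/3$. ∎

This example depends on an exact cancellation. We use two models of perturbation to exclude such cancellations.

- Parameters are **$(\beta,\sigma)$-perturbed** if the vectors $\theta_g$ are independent, and every choice of a branching node has $\theta_e\ge\beta$ and $\mathrm{Var}(\theta_e)\ge\sigma^2$. For example, one can choose each binary parameter arbitrarily in $[\beta+\sigma,1-\beta-\sigma]$, and then add $\pm\sigma$ at random.
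- Parameters are **$\sigma$-logit-perturbed**, for $0<\sigma\le1$, if $\theta_e\propto\exp(\mu_e+\xi_e)$ at each node. The $\mu_e$ are arbitrary, and the $\xi_e$ are independent and uniform on $[-\sigma,\sigma]$. Here, parameters may be arbitrarily small.

The perturbation happens once, before any data is drawn. The learner knows neither the perturbation nor the adversary's values.

## 4 Learning Decision Circuits

Our first result is a polynomial-time alternative to EM.

**Theorem 1.** *Suppose we are given a decision circuit of size $s$, with labels of at most $k$ literals and unknown $(\beta,\sigma)$-perturbed parameters. Let $\varepsilon,\delta\in(0,1)$ and $z=s/(\beta\varepsilon\delta)$. For some $m=O(k\sigma^{-2}\log z)$, Algorithm 1 uses*

$$z^{O(\sigma^{-2}\log(1/\beta))}\big/\pi(m)$$

*time and examples, with values missing completely at random. With probability at least $1-\delta$ over the parameters and the data, it returns $\hat\theta$ with $\mathrm{KL}(Pr_\theta\|Pr_{\hat\theta})\le\varepsilon$. Under independent erasures with constant $p,k,\beta,\sigma$, the cost is polynomial in $s$, $1/\varepsilon$ and $1/\delta$.*

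The context of a node can be a complicated formula, but we will show that the last few choices leading to the node usually identify it. A run that produces the same labels and misses the node must use different parameters. After perturbation, such runs explain the labels much less well.

### 4.1 Identifying Nodes by Paths

A *path* $r$ from $h$ to $g$ specifies a choice and a child at each of its nodes before $g$. Its *length* is the number of branching nodes on it, excluding $g$. Let $\alpha_r$ be the conjunction of its labels. We define

$$P_r=F_h\prod_{e\in r}\theta_e,\qquad Q_r=Pr(\alpha_r\text{ holds and }g\text{ is not visited}).$$

Here, $P_r$ is the probability that the run follows $r$, so $P_r\le Pr(\alpha_r)$. Also define

$$\Phi_L=\sum_{r\text{ of length at least }L}\sqrt{P_rQ_r}.$$

**Lemma 1.** *In a $(\beta,\sigma)$-perturbed decision circuit:*

(a) *If $r$ ends at a branching node with choice $e$, then $|Pr(t_e\mid\alpha_r)-\theta_e|\le Q_r/P_r$. If $r$ starts at the root, then $Q_r=0$.*

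(b) *There are at most $\beta^{-L}$ paths of length at most $L$ between any two nodes.*

(c) $\mathbb E\,\Phi_L\le s^2\exp(-\sigma^2L/8)$.

*Proof.* Suppose a run satisfies $\alpha_r$ and visits some node of $r$. Any choice departing from $r$ would contradict a label in $\alpha_r$. Hence, the run follows the rest of $r$ and visits $g$. Therefore,

$$Q_r=Pr(\alpha_r\text{ holds and no node of }r\text{ is visited}).\tag{3}$$

(a) Equation (3) gives $Q_r=0$ for a path from the root.

For the first claim, consider a literal of $\alpha_r$ whose variable lies in the scope of $g$. It holds in every run from $g$, since any such run can be appended to $r$. Hence, given that $g$ is visited, $\alpha_r$ depends only on the part of the run outside $g$. That part is independent of the choice at $g$. It follows that

$$Pr(\alpha_r\wedge t_e)=\theta_e\big(Pr(\alpha_r)-Q_r\big)+q$$

for some $q\in[0,Q_r]$. Dividing by $Pr(\alpha_r)\ge P_r$ gives the claim.

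(b) Two distinct paths from $h$ to $g$ must first differ in a choice. They cannot take the same choice and different children, as those children have disjoint scopes and cannot both lead to $g$. Their terms are thus inconsistent, and

$$\sum_{r:h\to g}\ \prod_{e\in r}\theta_e\le1,\qquad\sum_{r:h\to g}Q_r\le1.\tag{4}$$

A path of length at most $L$ contributes at least $\beta^L$ to the first sum.

(c) By (3), $Q_r$ is a sum of products of parameters, none of which belongs to a node of $r$. The same is true of $F_h$, which involves only proper ancestors of $h$. By independence,

$$\mathbb E\sqrt{P_rQ_r}=\mathbb E\sqrt{F_hQ_r}\ \prod_{e\in r}\mathbb E\sqrt{\theta_e}.$$

On $[0,1]$ we have $|\sqrt x-\sqrt y|\ge|x-y|/2$. Applying this to two independent copies of $\theta_e$ at a branching node gives $\mathrm{Var}(\sqrt{\theta_e})\ge\sigma^2/4$. Thus $(\mathbb E\sqrt{\theta_e})^2\le(1-\sigma^2/4)\,\mathbb E\theta_e$. For a path of length at least $L$, we get

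$$\mathbb E\sqrt{P_rQ_r}\le\exp(-\sigma^2L/8)\ \sqrt{\mathbb EQ_r}\ \Big(\mathbb E\prod_{e\in r}\theta_e\Big)^{1/2}.$$

By Cauchy–Schwarz and (4), these bounds sum to at most $\exp(-\sigma^2L/8)$ for each pair $(h,g)$. There are at most $s^2$ pairs. ∎

### 4.2 Estimating the Parameters

Lemma 1 says that most paths into a node, by probability, give an accurate estimate of its parameters. We do not know which paths these are. We can, however, weigh them using the parameters already learned, and take a median. The weights only need to be correct within a constant factor, so errors do not grow from one node to the next.

Set $\nu=\beta\varepsilon/(16s)$ and $\tau=\beta\varepsilon/(4s^2)$. Let $L$ be the least positive integer such that

$$s^2\exp(-\sigma^2L/8)\le\delta\tau\sqrt\nu/32.$$

Then $L=O(\sigma^{-2}\log z)$. Finally, set $\zeta=\tau\beta^L/(16s)$.

A *route* to a branching node $g$ is a path to $g$ of one of two kinds. It either starts at the root and has length less than $L$, or starts at a branching node and has length exactly $L$. Every path from the root to $g$ has exactly one suffix that is a route.

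---

**Algorithm 1** `learn-by-routes`

**input:** A decision circuit and an incomplete dataset.

**output:** Parameters for the circuit.

**main:**

1. For every route $r$ and every choice $e$ at its endpoint, estimate $Pr(\alpha_r)$ and $Pr(\alpha_r\wedge t_e)$ within $\zeta\nu/4$. Let $R_{r,e}$ be the second estimate divided by the first, or zero if this is undefined.
2. Set $\hat\theta_e=1$ at nonbranching nodes. Visit the branching nodes $g$, parents before children:
   - For each route $r$ to $g$, let $\hat W_r$ be the sum of $\prod\hat\theta_e$ over the root-to-$g$ paths with suffix $r$.
   - If $\sum_r\hat W_r<\tau$, *reject* $g$ and set its parameters to zero.
   - Otherwise, *accept* $g$. Set each $\hat\theta_e$ to a weighted median of the $R_{r,e}$, with weights $\hat W_r$.
3. Normalize the parameters of accepted nodes. Give rejected nodes uniform parameters.

---

*Proof of Theorem 1.* By Lemma 1(b), there are at most $s\beta^{-L}$ routes to each node. They can be listed by depth-first search, pruning a partial path when its shortest completion is too long. Their weights are computed by dynamic programming. Each term has at most $m=k(L+1)$ literals. The cost now follows from (2).

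By Lemma 1(c) and Markov's inequality, $\Phi_L\le\tau\sqrt\nu/16$ with probability at least $1-\delta/2$. Use enough examples for Step 1 to succeed with probability $1-\delta/2$, and assume both events.

Call a route *bad* if $Q_r>\nu P_r$ or $P_r<\zeta$. A route of the first kind has length $L$ and satisfies $P_r\le\sqrt{P_rQ_r/\nu}$. The bad routes to any node therefore satisfy

$$\sum_{r\text{ bad}}P_r\le\Phi_L/\sqrt\nu+s\beta^{-L}\zeta\le\tau/8.\tag{5}$$

For every other route, $Pr(\alpha_r)\ge\zeta$, so $R_{r,e}$ is within $\nu$ of $Pr(t_e\mid\alpha_r)$. By Lemma 1(a), it is within $2\nu$ of $\theta_e$.

We claim that, before Step 3, every accepted parameter has error at most $2\nu$. Assume this for the nodes preceding $g$. Define $W_r$ as we defined $\hat W_r$, but with true parameters at accepted nodes. Then $W_r\le P_r$.

Each accepted parameter has relative error at most $2\nu/\beta\le1/(8s)$, and a path has at most $s$ choices. Hence $W_r/2\le\hat W_r\le2W_r$. By (5), the bad routes have total estimated weight at most $\tau/4$. If $g$ is accepted, this is less than half of the total weight. The median is then within $2\nu$ of $\theta_e$, proving the claim.

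If $g$ is rejected, then $\sum_rW_r\le2\tau$. This sum is the probability of reaching $g$ along a path with no earlier rejected node. The probability of visiting any rejected node is thus at most $2s\tau$.

A node has at most $1/\beta$ choices, so its KL divergence from the uniform distribution is at most $\log(1/\beta)$. Rejected nodes contribute at most $2s^2\tau\log(1/\beta)\le\varepsilon/2$ to (1). At an accepted node, after normalization,

$$\log\frac{\theta_e}{\hat\theta_e}\le\log\frac{1+2\nu/\beta}{1-2\nu/\beta}\le\frac{8\nu}\beta.$$

Accepted nodes therefore contribute at most $8s\nu/\beta=\varepsilon/2$. ∎

## 5 Learning without the Structure

For ordered circuits, we need not be told the circuit, or even the space that it defines. We can also allow a hidden mixture variable. An *ordered mixture* is an ordered circuit with several nodes in its first layer. A run starts at one of them, drawn using arbitrary weights that are fixed before the perturbation.

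**Theorem 2.** *Fix $p,\beta,\sigma>0$. Consider an unknown $(\beta,\sigma)$-perturbed ordered mixture of size at most $s$, observed under independent erasures. There is an algorithm that, given these constants, $s$ and the variable order, runs in time $\mathrm{poly}(s,1/\varepsilon,1/\delta)$. With probability at least $1-\delta$ over the parameters and the data, it returns an ordered circuit within TV distance $\varepsilon$ of the mixture.*

Without perturbation, this problem is as hard as learning parity with noise, even from complete data [Kearns *et al.*, 1994].

We use the following result on lossy population recovery.

**Fact** [Moitra and Saks, 2013]. *Fix a known $p>0$. For any distribution on $\{0,1\}^m$, the probability of a given string can be estimated within $\eta$, with confidence $1-\delta$, from examples with independent erasures. The time and number of examples are $\mathrm{poly}(m,1/\eta,\log(1/\delta))$.*

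*Proof of Theorem 2.* Parts (b) and (c) of Lemma 1 hold for ordered mixtures with the same proofs, since the initial weights are constants. Choose $L=O(\log(s/(\varepsilon\delta)))$ so that $\Phi_L\le\varepsilon/3$ with probability at least $1-\delta/2$. Put

$$\tau=\frac{\varepsilon\beta^L}{6s^2},\qquad\eta=\frac{\varepsilon\tau}{36n^2}.$$

A *window* is an instantiation of consecutive variables. We estimate window probabilities within $\eta$ using the Fact, with fresh examples for each query, and replace negative estimates by zero. We will make polynomially many queries, so we may assume that all estimates are accurate, except with probability $\delta/2$. The algorithm stops if it exceeds this query bound.

*The model.* Let $H$ consist of the empty windows, and of the windows whose nonempty subwindows, including themselves, all have estimated probability at least $\tau$. Members of $H$ have true probability at least $\tau/2$, and all other windows have probability at most $2\tau$. Each interval of variables thus has at most $2/\tau$ windows in $H$. We construct $H$ by increasing length, testing only extensions of its members by one variable.

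The *memory* of a prefix $x_1\cdots x_{j-1}$ is its shortest suffix outside $H$, or the whole prefix if there is none. There are at most $6n/\tau$ memories for each $j$. A prefix has memory $c$ exactly when it ends in $c$.

Since $H$ is closed under subwindows, the current memory and $x_j$ determine the next memory. Memories are therefore the nodes of an ordered circuit. At memory $c$, we obtain the parameters by normalizing the estimates of $Pr(c,X_j=0)$ and $Pr(c,X_j=1)$. If both are zero, we use uniform parameters.

*Its error.* Coupling the variables in order bounds the TV distance by

$$\sum_j\mathbb E_{x\sim Pr}\big|Pr(X_j=1\mid x_1\cdots x_{j-1})-\widehat{Pr}(X_j=1\mid c)\big|,$$

where $c$ is the memory of $x_1\cdots x_{j-1}$. Replacing $\widehat{Pr}(X_j=1\mid c)$ by $Pr(X_j=1\mid c)$ changes this sum by at most $2\eta$ per memory, and by at most $\varepsilon/3$ in total.

After this replacement, a memory in $H$ contributes nothing, since it is a whole prefix. Consider a memory $c\notin H$, and let $G$ be the true node in layer $j$. Given $G$, variable $X_j$ is independent of the prefix. By Jensen's inequality, the contribution of $c$ is at most

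$$\sum_gPr(c,G=g)\,Pr(G\ne g\mid c)\ \le\sum_{r\text{ spelling }c}\min(P_r,Q_r).$$

For the inequality, split $Pr(c,G=g)$ over the true paths that spell $c$ and end at $g$. Each has $P_r\le Pr(c)$. It also has $Pr(c,G\ne g)\le Q_r$, because $c$ implies $\alpha_r$.

Now sum over all layers and memories outside $H$. Each path occurs at most once. Paths of length at least $L$ contribute at most $\Phi_L\le\varepsilon/3$. There are at most $s^2\beta^{-L}$ shorter paths, and each has $P_r\le Pr(c)\le2\tau$. These contribute at most $\varepsilon/3$. ∎

## 6 Learning Exclusive Circuits

We now turn to circuits whose choices have no short labels. For instance, a node may choose the parity of half of the variables. No small part of one example reveals this choice. We show that it nevertheless leaves a measurable trace in small marginals.

**Theorem 3.** *Suppose we are given an exclusive circuit of size $s$ and depth $D$, with unknown $\sigma$-logit-perturbed parameters. Let $\varepsilon,\delta\in(0,1)$, $\ell=\lceil\log_2s\rceil$ and $\Lambda=\log(s/(\sigma\delta))$. There is an algorithm that uses*

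$$\frac{\exp(O(D^2\Lambda^6))}{\varepsilon^2\,\pi(2\ell)}$$

*examples with values missing completely at random, and time polynomial in this bound. With probability at least $1-\delta$ over the parameters and the data, it returns $\hat\theta$ with $\mathrm{KL}(Pr_\theta\|Pr_{\hat\theta})\le\varepsilon$.*

For polylogarithmic $D$ and inverse-polynomial $\sigma,\varepsilon,\delta$, the cost is quasi-polynomial whenever $1/\pi(2\ell)$ is. This includes examples that each show only $2\ell$ uniformly chosen variables, where $\pi(2\ell)\ge n^{-2\ell}$.

### 6.1 Separating Nodes by Small Marginals

We start with a lemma in linear algebra. Let $B$ be a set of at least $j$ bits, with $j$ of them numbered $1,\dots,j$. For a real function $u$ on $\{0,1\}^B$, define

$$C_iu=u|_{\text{bit }i=0}+t_i\,u|_{\text{bit }i=1}.$$

**Lemma 2.** *Let $V$ be a fixed space of such functions, with $\dim V<2^j$, and let $\omega,\lambda\in(0,1]$. Choose $t_1,\dots,t_j$ independently and uniformly from $[1,1+\omega]$. With probability at least $1-7j\lambda/\omega$, every $u\in V$ satisfies*

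$$\|u\|_2\le(5/\lambda)^j\max_i\|C_iu\|_2.$$

*Proof.* Let $V_0=V$. Restrict $C_i$ to $V_{i-1}$, and let $V_i$ be the span of its right singular vectors with singular value below $\lambda$, including the kernel. The space $V_{i-1}$ depends only on $t_1,\dots,t_{i-1}$. Given these, call a value of $t_i$ *bad* if it makes $\dim V_i>\frac12\dim V_{i-1}$.

If $t\ne t'$ are both bad, the two resulting spaces share a unit vector. Let $u_0,u_1$ be its restrictions on bit $i$. Then $\|u_0+tu_1\|_2$ and $\|u_0+t'u_1\|_2$ are at most $\lambda$. This gives $\|u_1\|_2\le2\lambda/|t-t'|$ and $\|u_0\|_2\le\lambda+2\|u_1\|_2$. Hence,

$$1\le\|u_0\|_2+\|u_1\|_2\le7\lambda/|t-t'|.$$

The bad values thus lie in an interval of length $7\lambda$. With the stated probability no $t_i$ is bad, and then $V_j=\{0\}$.

Assume this event. Fix $u\in V$, and put $q=\max_i\|C_iu\|_2$ and $d_i=\mathrm{dist}(u,V_i)$. Let $u'$ be the projection of $u$ onto $V_{i-1}$. Since $C_i$ has operator norm at most 3, we have $\|C_iu'\|_2\le q+3d_{i-1}$. By the definition of $V_i$,

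$$d_i\le d_{i-1}+\|C_iu'\|_2/\lambda\le(q+4d_{i-1})/\lambda.$$

Starting from $d_0=0$, we obtain $\|u\|_2=d_j\le(5/\lambda)^jq$. ∎

The next lemma shows that the nodes at a vtree node have robustly independent marginals.

**Lemma 3.** *In the setting of Theorem 3, there is an explicit $K=\exp(O(D\Lambda^6))$ such that the following holds with probability at least $1-\delta/2$. For every vtree node $v$, and all real coefficients $c_a$ indexed by the nodes at $v$,*

$$\|c\|_1\le K\max_\alpha\Big|\sum_ac_aPr_a(\alpha)\Big|,$$

*where $\alpha$ ranges over terms with at most $\ell$ literals on the variables of $v$.*

*Proof.* A run from a node at $v$ visits exactly one node at each vtree node below $v$, which we call its *state*. Encode the states at each internal vtree node by distinct strings of $\ell$ bits. At a leaf, use one bit, the value of the variable.

For a set $B$ of bits at or below $v$, let $U_{a,B}$ be their joint law in a run from $a$. Put

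$$N_c(B)=\Big\|\sum_ac_aU_{a,B}\Big\|_1.$$

We first show that, for some $K_0=\exp(O(\Lambda^4))$ and with probability at least $1-\delta/2$,

$$N_c(B)\le K_0\max_{b\in B}N_c(B\setminus\{b\})\tag{6}$$

for all $v$, all $c$, and all sets $B$ strictly below $v$ with $\ell<|B|\le2\ell^2$.

There are at most $R=(2n\ell+1)^{2\ell^2+1}$ such pairs $(v,B)$. Set

$$\omega=\frac{\delta\sigma}{4Rs(\ell+1)},\qquad\lambda=\frac{\delta\omega}{28R(\ell+1)}.$$

Fix one pair $(v,B)$, and select $\ell+1$ bits of $B$. For $t\in[1,1+\omega]^{\ell+1}$, let $T$ be the product of the $t_i$ over the selected bits that equal 1. Note that $1\le T\le2$.

*Reweighting by $T$ barely changes the law of the parameters.* For each circuit node $g$, consider the factors of $T$ at or below its vtree node. Let $Z_g$ be the expectation of their product in a run from $g$. For each choice $e=(a,b)$, define

$$\xi^t_e=\xi_e+\log(Z_aZ_b).$$

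Let $T_g$ be the product of the factors at the vtree node of $g$ itself. The parameter induced by $\xi^t$ for choice $e$ of $g$ is

$$\theta^t_e=\theta_e\,T_gZ_aZ_b/Z_g.$$

The $Z$ factors cancel along a run. Thus $\theta^t$ replaces $U_{a,B}$ by $TU_{a,B}/Z_a$, for each node $a$ at $v$.

The shift $\xi^t_e-\xi_e$ lies in $[0,(\ell+1)\omega]$. For fixed $t$, it depends only on the noise at lower vtree nodes. Reveal the noise from the leaves upward. Conditionally on what has been revealed, each $\xi^t_e$ is uniform on a shifted interval of length $2\sigma$. Coupling these coordinates in turn shows that the laws of $\xi^t$ and $\xi$ have TV distance at most

$$s(\ell+1)\omega/\sigma=\delta/(4R).\tag{7}$$

*After a random reweighting, (6) holds.* Fix $\xi$, and let $V$ be the span of the $U_{a,B}$. Its dimension is at most $s<2^{\ell+1}$. Draw $t$ uniformly. The conclusion of Lemma 2 then fails with probability at most $\delta/(4R)$.

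Under $\theta^t$, every combination of the laws of $B$ has the form $Tu$ with $u\in V$. Its $L_1$ norm is at most $2^{\ell^2+1}\|u\|_2$. Summing out selected bit $i$ gives $C_iu$, multiplied entrywise by factors that are at least 1. The result has $L_1$ norm at least $\|C_iu\|_2$. Hence, Lemma 2 gives (6) for $\theta^t$, with

$$K_0=2^{\ell^2+1}(5/\lambda)^{\ell+1}=\exp(O(\Lambda^4)).$$

By (7), inequality (6) fails for the original parameters with probability at most $\delta/(2R)$. A union bound over the pairs $(v,B)$ completes the proof of (6).

*Descending to the leaves.* Start with $B$ equal to the bits at $v$, so that $N_c(B)=\|c\|_1$ and $|B|\le\ell$. Replace each bit at an internal vtree node by all the bits of its two children, keeping the bits at leaves. The new set has at most $2\ell^2$ bits.

By exclusivity, a pair of child states is a choice of at most one parent state. The old bits are thus functions of the new bits, and $N_c$ does not decrease. Now apply (6) repeatedly until at most $\ell$ bits remain. This loses a factor of at most $K_0^{2\ell^2}$.

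After at most $D$ rounds, all remaining bits are variables. Then $N_c(B)$ is a sum of at most $2^\ell$ quantities of the form $|\sum_ac_aPr_a(\alpha)|$. We may take $K=2^\ell K_0^{2\ell^2D}$. ∎

### 6.2 Estimating the Flows

*Proof of Theorem 3.* Assume the conclusion of Lemma 3, and define

$$\eta_h=\frac{\varepsilon}{2s}\,(8K^2s^2)^{h-D}\qquad(0\le h\le D).$$

For every term $\alpha$ with at most $2\ell$ literals, compute an estimate $\tilde P(\alpha)$ of $Pr(\alpha)$ within $\eta_0$. By (2), the stated number of examples suffices with probability $1-\delta/2$. This also estimates the flows of literals.

We proceed up the vtree. For each choice at height $h$, we compute $\hat F_e\ge0$ within $\eta_h$ of $F_e$.

Consider a vtree node $v$ of height $h$, and write $\eta=\eta_{h-1}$. Below $v$, use the parameters $\hat\theta_e\propto\hat F_e+\eta$. If $g$ has $m_g$ choices, then

$$F_g\,\mathrm{TV}(\theta_g,\hat\theta_g)\le\sum_{e\text{ of }g}|\hat F_e+\eta-F_e|\le2m_g\eta.$$

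For each node $a$ at either child of $v$, let $\widehat{Pr}_a$ be its estimated distribution, and put $\Delta_a=\mathrm{TV}(Pr_a,\widehat{Pr}_a)$. Coupling true and estimated runs, one choice at a time, gives

$$\sum_aF_a\Delta_a\le\sum_{g\text{ below }v}F_g\,\mathrm{TV}(\theta_g,\hat\theta_g)\le2s\eta.\tag{8}$$

We also know each $F_a$ within $s\eta$, either directly for a literal or by summing over its choices. Call this estimate $\hat F_a$.

We now solve a linear program with a variable $y_{ab}\ge0$ for each choice $(a,b)$ at $v$. It has two types of constraints.

– For every node $a$ at either child of $v$, the variables of the choices containing $a$ sum to at most $\hat F_a+s\eta$.

– For all terms $\alpha$ and $\alpha'$, with at most $\ell$ literals each, on the left and right variables of $v$ respectively,

$$\Big|\sum_{(a,b)}y_{ab}\,\widehat{Pr}_a(\alpha)\widehat{Pr}_b(\alpha')-\tilde P(\alpha\wedge\alpha')\Big|\le3s\eta.$$

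The true flows satisfy $Pr(\alpha\wedge\alpha')=\sum_{(a,b)}F_{ab}Pr_a(\alpha)Pr_b(\alpha')$. They are therefore feasible by (8).

In any feasible solution, the choices containing $a$ have total weight at most $F_a+2s\eta$. Replacing the estimated distributions by the true ones then changes the sum in the second constraint by at most

$$\sum_a(F_a+2s\eta)\Delta_a\le2s\eta+2s^2\eta.$$

Consequently, for all $\alpha$ and $\alpha'$,

$$\Big|\sum_{(a,b)}(y_{ab}-F_{ab})Pr_a(\alpha)Pr_b(\alpha')\Big|\le8s^2\eta.$$

Apply Lemma 3 at the left child, with $\alpha'$ fixed. This gives $|\sum_b(y_{ab}-F_{ab})Pr_b(\alpha')|\le8Ks^2\eta$ for every $a$ and $\alpha'$. Applying it at the right child gives $|y_{ab}-F_{ab}|\le8K^2s^2\eta=\eta_h$. We set $\hat F_{ab}=y_{ab}$.

At the end, return $\hat\theta_e\propto\hat F_e+\eta_D$ at every node. Since $F_e\le\hat F_e+\eta_D\le F_e+2\eta_D$, we have $\theta_e/\hat\theta_e\le1+2m_g\eta_D/F_g$. By (1), the KL divergence is at most $\sum_g2m_g\eta_D\le\varepsilon$.

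Each linear program has at most $s$ variables and $s+O((2n+1)^{2\ell})$ constraints, which gives the running time. ∎

## 7 Hiding a Choice despite Perturbation

One may hope to make Theorem 3 polynomial, or to extend Theorem 1 to all PSDDs. Our last result rules out both, regardless of computational power.

**Theorem 4.** *For every fixed $p\in(0,1)$, there are constants $\sigma,\varepsilon>0$ and an infinite family of exclusive PSDDs with the following properties. A member of size $s$ has depth $O(\log^2s)$ and at most two choices per node. Let its parameters be $\sigma$-logit-perturbed with all $\mu_e=0$, and let the data have independent erasures. Any learner that achieves TV error $\varepsilon$ with probability at least $1/2$ needs*

$$\exp\Big(\Omega\big((\log s/\log\log s)^2\big)\Big)$$

*examples, even if it is given the circuit.*

These parameters are also $(\beta,\sigma')$-perturbed for some constants $\beta,\sigma'>0$. By Pinsker's inequality, the bound applies to a small constant KL error as well.

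*Proof.* Let $\rho$ be the largest possible value of $\theta^2+(1-\theta)^2$ for a binary parameter $\theta$. As $\sigma\to0$, we have $\rho\to1/2$. Since $p<1$, we can fix $\sigma$ so that

$$\kappa=\sqrt\rho\,\big(1+(\sqrt2-1)p\big)<1.$$

*The circuit.* Fix a large integer $d$. We build gadgets $G_0,\dots,G_d$, each with two top nodes that have disjoint supports and encode a bit. Gadget $G_0$ consists of the two literals of one variable.

Gadget $G_j$ uses $d+1$ copies of $G_{j-1}$ on disjoint variables, and an invertible binary matrix $A$ of order $d+1$. To encode $b$, it draws $d$ bits $r$, one choice at a time. It then computes $y=A(b,r)$ over $\mathbb F_2$, and encodes $y_i$ in copy $i$. For now, each gadget has its own uniformly random invertible matrix.

To realize this as a PSDD, join the copies by a right-linear vtree. For each suffix of each vector $y$ with at least two entries, use a node with one choice for the corresponding product. Above this, add a left-linear chain of $d$ vtree nodes. Each has a new right leaf, whose variable is always true.

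For every string $z$ of length between 1 and $d$, create a node $[z]$ on this chain. It has two choices, with primes $[z0]$ and $[z1]$. For $z$ of length $d+1$, let $[z]$ be the product node for $Az$. The top nodes are $[0]$ and $[1]$. Since $A$ is invertible, the result is exclusive.

Finally, add a root, again with a new true variable, that chooses between the top nodes of $G_d$ with parameter $\vartheta$. The depth is $O(d^2)$. Gadget sizes satisfy $s_j=(d+1)s_{j-1}+O(2^d)$, so $\log s=\Theta(d\log d)$.

*What the data reveals.* Define the *leak* of a gadget as the TV distance between the incomplete examples generated by its two top nodes. Let $\gamma_j$ be the expected leak of $G_j$, over its parameters and matrices. Then $\gamma_0=p$.

Two distributions at TV distance $q$ share a common component of weight $1-q$. We can therefore simulate the observed part of copy $i$ by consulting $y_i$ only with probability equal to its leak. Let $S$ be the random set of copies consulted. The leak of $G_j$ is at most the average, over $S$, of the TV distance between the laws of $y_S$ for $b=0$ and $b=1$.

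Given $b$, the collision probability of $(b,r)$ is at most $\rho^d$. For fixed $S$, two distinct inputs have the same $y_S$ with probability at most $2^{-|S|}$ over $A$. The expected collision probability of $y_S$ is thus at most $2^{-|S|}+\rho^d$. By Cauchy–Schwarz, its expected TV distance from uniform is at most $\frac12(2^{|S|}\rho^d)^{1/2}$. This is the leftover hashing argument of Impagliazzo *et al.* [1989].

The leaks of the copies are independent of each other, of $A$, and of the parameters that generate $r$. Writing $\gamma=\gamma_{j-1}$, we obtain

$$\begin{aligned}
\gamma_j&\le\rho^{d/2}\sum_{S\ne\emptyset}(\sqrt2\,\gamma)^{|S|}(1-\gamma)^{d+1-|S|}\\
&=\rho^{d/2}\Big[\big(1+(\sqrt2-1)\gamma\big)^{d+1}-(1-\gamma)^{d+1}\Big]\\
&\le\sqrt2\,(d+1)\,\gamma\,\rho^{d/2}\big(1+(\sqrt2-1)\gamma\big)^d.
\end{aligned}$$

If $\gamma\le p$, this is at most $\sqrt2(d+1)\kappa^d\gamma$. For large $d$, induction gives $\gamma_j\le p$ for all $j$, and $\gamma_d=\exp(-\Omega(d^2))$. Fix the matrices so that the expected leak over the parameters alone is at most $\gamma_d$.

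*The learner.* Suppose a learner uses $N$ examples. Replace them by examples generated with root parameter $1/2$, leaving the target unchanged. Its success probability changes by at most $N\gamma_d$.

Its output is now independent of $\vartheta$. To succeed, the output must give the support of the corresponding root choice a probability within $\varepsilon$ of $\vartheta$. Since $\vartheta$ has a fixed bounded density, this happens with probability at most $1/4$ for a small constant $\varepsilon$. Hence $N\ge1/(4\gamma_d)=\exp(\Omega(d^2))$. ∎

## 8 Conclusion and Related Work

We have shown that independent perturbations make decision circuits, and shallow exclusive circuits, learnable from data missing completely at random. Under the assumptions stated above, the cost is polynomial for the first class and quasi-polynomial for the second, where a polynomial bound is impossible.

Three limitations remain. We do not know whether every perturbed PSDD can be learned in quasi-polynomial time. Our polynomial bounds need perturbations of constant size, and their exponents are large. Our examples are also partial instantiations, whereas the EM algorithm of Choi *et al.* [2015] accepts arbitrary constraints given as SDDs.

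Existing work on learning PSDDs includes the closed-form estimates of Kisa *et al.* [2014] and the structure search of Liang *et al.* [2017]. Statistical guarantees for learning circuits are studied by Aden-Ali and Ashtiani [2020] and by Leland and Choi [2026]. We are not aware of an earlier efficient recovery guarantee for either of our classes from incomplete data. The exclusivity property also underlies the tree decision diagrams of Capelli *et al.* [2026].

Spectral methods learn hidden Markov models and latent trees under rank and conditioning assumptions [Mossel and Roch, 2005; Hsu *et al.*, 2012]. Such assumptions have been justified by perturbation for several mixture models [Bhaskara *et al.*, 2014]. In our setting, an adversary fixes the logical constraints and the sharing of nodes, and the needed conditioning must be proved for every resulting structure. Perturbations of constant size were used for supervised learning by Kalai *et al.* [2009].

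Ordered circuits are acyclic probabilistic automata, which can be learned from complete strings when their states are distinguishable [Ron *et al.*, 1998]. The model built in Section 5 is a variable-memory model in the sense of Ron *et al.* [1996]. The idea that recent outputs identify a state is known as synchronization, and was studied for fixed stationary machines by Travers and Crutchfield [2011]. Lemma 1 obtains a rate from perturbation alone, uniformly over all decision circuits.

Finally, Lemma 2 is a quantitative relative of low-support rank concentration after a shift, from polynomial identity testing [Agrawal *et al.*, 2013; Forbes *et al.*, 2014]. Lemma 3 applies this idea to the hidden states at every level of a vtree, so that the exponent of the loss depends on the depth rather than on the number of variables.
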